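# Hankel-Preserving Rank-$k$ Decomposition of Dual Matrices: Sharp Error Bounds in All Unitarily Invariant Norms and their Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

A square dual Hankel matrix whose standard part has rank $k$ usually has no dual rank-$k$ decomposition. The smallest correction of its infinitesimal part that restores one is in general not Hankel. We determine how much larger a Hankel correction has to be. For every normalized unitarily invariant norm, with gauge function $\Phi$, the worst ratio over all sizes is $k\,\Phi(1,\frac12,\dots,\frac1k)$ up to absolute constants. This is of order $k$ in the spectral norm and $k\log(k+1)$ in the nuclear norm. One correction satisfies the upper bound in all these norms at once. The lower bound is attained at size $k+2$, and a loss of order $k/\log^3(k+1)$ occurs at every size $n\ge2k$. As an application, we find the sharp order of the loss in the finite analogue of the Adamyan–Arov–Krein theorem, for matrices sufficiently close to a Hankel matrix of rank $k$.

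## 1 Introduction

A dual matrix $A_s+\epsilon A_i$, with $\epsilon^2=0$, records a matrix together with a first-order perturbation. Such matrices appear in kinematics, automatic differentiation and the analysis of brain signals [4, 10, 17]. Unlike an ordinary matrix, a dual matrix with $\operatorname{rank}A_s=k$ need not be a product of two factors with inner dimension $k$. The obstruction is
$$D=(I-A_sA_s^\dagger)A_i(I-A_s^\dagger A_s),$$
which also governs the dual Moore–Penrose generalized inverse (DMPGI) [15, 16].

Xu, Wei and Yan [18] relate this obstruction to the dual LU decomposition, and their Algorithm 4 removes it by subtracting $D$ from $A_i$. They also apply the dual Autonne–Takagi decomposition to a Hankel signal with Hankel noise [18, Example 5.2]. Combining the two suggests a question. After $D$ is subtracted, the matrix is generally no longer Hankel, so it no longer represents a signal. *How much larger than $D$ must the correction be if it is required to be Hankel?*

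For infinite Hankel operators, the Adamyan–Arov–Krein (AAK) theorem says that low-rank approximation in the spectral norm loses nothing by preserving the structure [1]. For finite matrices, Rump [14] proved the same for the distance to singularity, and Knirsch, Petz and Plonka [12] analyzed rank one. Andersson and Carlsson [2] showed that the Hankel matrices and the matrices of rank $k$ meet nontangentially at generic points. Kapralov, Musco and Sheth [11] constructed Hankel approximants of positive semidefinite Hankel matrices, with rank logarithmic in the size for fixed accuracy. We know of no published estimate of the above ratio for general $k$ that is uniform in the size and the signal.

This paper answers the question for square matrices and all normalized unitarily invariant norms. The worst ratio has order
$$\gamma_\Phi(k)=k\,\Phi\bigl(1,\tfrac12,\dots,\tfrac1k\bigr).$$
The upper bound requires no separation or conditioning of the signal. It follows from a majorization of singular values, so a single correction serves every norm. For ordinary Hankel matrices within distance $c\,\sigma_k/\gamma_\Phi(k)$ of a Hankel matrix of rank $k$, the same quantity is the sharp loss of Hankel approximation against the truncated SVD.

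The proof treats a weighted bounded-symbol problem. The unweighted problem was solved in [3, 13]. We borrow the duality between bounded symbols and sums of squares from Baranov, Bessonov and Kapustin [5]. The use of the sign changes of an extremal symbol follows Courtney and Sarason [7]. The Wronskian and the difference quotients in Lemma 3.1 are the usual reproducing kernels of a Herglotz function [8]. The new step is a weighted majorant estimate that is linear in the degree of the weight.

Section 2 fixes the notation. Section 3 proves the upper bound, and Section 4 proves the lower bounds. Section 5 gives the application to ordinary matrices and two examples.

## 2 Preliminaries

Throughout, $1\le k<n$ and $d=n-1-k$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and the letters $c$, $C$ involve only absolute positive constants. We write $\lambda_j=1+\frac12+\dots+\frac1j$.

### 2.1 Unitarily Invariant Norms

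Let $\Phi$ be a symmetric gauge function on finitely supported sequences, with $\Phi(1,0,\dots)=1$. Put $\|X\|_\Phi=\Phi(\sigma_1(X),\sigma_2(X),\dots)$. The spectral and nuclear norms are $\|X\|_2$ and $\|X\|_*$, and the Ky Fan norms are $\|X\|_{(j)}=\sum_{l\le j}\sigma_l(X)$. We use Ky Fan's dominance theorem [6]: inequalities in all Ky Fan norms imply the same inequality for every $\Phi$.

### 2.2 Dual Hankel Matrices

Let $H=H_s+\epsilon H_i$, where $H_s,H_i\in\mathbb C^{n\times n}$ are Hankel and $\operatorname{rank}H_s=k$. Let $P$ be the orthogonal projector onto $\mathcal K=\ker H_s$. Since $H_s$ is symmetric, $I-H_sH_s^\dagger=\overline P$. Put
$$D=\overline PH_iP .$$

A *dual rank-$k$ decomposition* of $H$ is a product of an $n\times k$ and a $k\times n$ dual matrix equal to $H$. It exists if and only if $D=0$ [16]. Indeed, in singular bases of $H_s$,
$$\begin{bmatrix}\Sigma+\epsilon X_{11}&\epsilon X_{12}\\ \epsilon X_{21}&0\end{bmatrix}=\begin{bmatrix}\Sigma+\epsilon X_{11}\\ \epsilon X_{21}\end{bmatrix}\begin{bmatrix}I&\epsilon\Sigma^{-1}X_{12}\end{bmatrix}.$$
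Conversely, the standard parts of any such factors have the range and the kernel of $H_s$, respectively, which forces $D=0$. For real matrices, $D=0$ is also equivalent to the existence of the DMPGI [15]. If $H_s$ has rank-$k$ LU factors with nonzero diagonal entries, it is equivalent to the existence of the dual LU decomposition [18].

**Definition 2.1.** A *correction* of $H$ is a matrix $E$ such that $H-\epsilon E$ has a dual rank-$k$ decomposition, that is, $\overline PEP=D$.

The matrix $D$ is a smallest correction in every norm $\|\cdot\|_\Phi$. Subtracting $\epsilon D$ amounts to truncating a dual Autonne–Takagi decomposition after $k$ terms. Hankel corrections always exist, because $H_i$ is one.

### 2.3 Polynomials and Symbols

Let $m$ be normalized Lebesgue measure on the unit circle $\mathbb T$. Let $\mathcal P_j$ be the complex polynomials, and $\mathcal T_j$ the real trigonometric polynomials, of degree at most $j$. We identify $\mathbb C^n$ isometrically with $\mathcal P_{n-1}\subset L^2(m)$. Every orthonormal family in $\mathcal P_{n-1}$ satisfies $\sum|f_j|^2\le n$ on $\mathbb T$.

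A Hankel matrix $X=(x_{a+b})_{a,b=0}^{n-1}$ is identified with the functional on $\mathcal P_{2n-2}$ given by $X[z^j]=x_j$. Thus $g^\top Xf=X[fg]$. With $v(\zeta)=(1,\zeta,\dots,\zeta^{n-1})^\top$, the Hankel matrix with symbol $\psi$ is $X_\psi=\int\psi\,vv^\top dm$. Clearly
$$\|X_\psi\|_2\le\|\psi\|_{L^\infty},\qquad \|X_\psi\|_*\le n\|\psi\|_{L^1}.\tag{2.1}$$
The finite Nehari theorem [3, 13] states that every square Hankel matrix satisfies
$$|X[U]|\lesssim\|X\|_2\|U\|_{L^1},\qquad U\in\mathcal P_{2n-2}.\tag{2.2}$$

**Lemma 2.1.** The kernel of an $n\times n$ Hankel matrix of rank $k$ is $p\mathcal P_d$ for some nonzero $p\in\mathcal P_k$. Every such $p$ occurs, and the matrix can be taken real if $p$ is real.

*Proof.* The first statement is the classical kernel structure theorem [9]. For the second, let $\kappa=\deg p$. Define $H_s[U]$ as the coefficient of $z^{\kappa-1}$ in $U\bmod p$ plus the coefficient of $z^{2n-1-k+\kappa}$ in $U$. Send $f\in\mathcal P_{n-1}$ to its remainder modulo $p$ and its top $k-\kappa$ coefficients. This map has kernel $p\mathcal P_d$ and is onto $\mathbb C^k$. In these coordinates, $H_s[fg]$ is a direct sum of two nonsingular antitriangular forms. $\square$

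Consequently, a Hankel matrix $E$ is a correction of $H$ exactly when
$$E[U]=H_i[U]\quad\text{for all }U\in p^2\mathcal P_{2d}.\tag{2.3}$$

## 3 Hankel Corrections of Dual Hankel Matrices

In this section, we construct a small Hankel correction from a symbol. Fix a nonzero $p\in\mathcal P_k$, and put $w=|p|^2$ and $\mathcal K=p\mathcal P_d$. Define a continuous function on $\mathbb T$ by
$$\Omega(e^{i\theta})=\frac{(k-n|\theta|)_+}{1+n|\theta|},\qquad|\theta|\le\pi .$$
It satisfies
$$n\int\Omega\,dm\le k\lambda_k,\qquad 1+\Omega(e^{i\theta})\ge\frac{k}{1+n|\theta|}.\tag{3.1}$$
Convolution on $\mathbb T$ is denoted by $*$.

**Lemma 3.1.** Let $0\ne g\in\mathcal T_d$ and $\chi=\operatorname{sgn}g$. Suppose that every orthonormal family $f_1,\dots,f_N$ in $\mathcal K$ satisfies
$$\Bigl|\int\chi\sum_j|f_j|^2\,dm\Bigr|\le\frac N2+k.\tag{3.2}$$
Then there are $M\in\mathcal T_d$ and a probability measure $\mu$ such that
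$$M\ge|g|,\qquad \int Mw\,dm\lesssim\int|g|\,w\,(1+\mu*\Omega)\,dm .$$

*Proof.* If $g$ does not change sign, take $M=|g|$. Otherwise $T_-=\{g<0\}$ is, up to a finite set, a union of $d_1\le d$ arcs whose endpoints are the sign changes of $g$. We take $\chi$ to be constant between consecutive sign changes. Let
$$\Pi_z(\xi)=\frac{1-|z|^2}{|\xi-z|^2},\qquad \omega(z)=\int_{T_-}\Pi_z\,dm .$$

Let $A$ and $B$ be polynomials of degree $d_1$ whose zeros are, respectively, the initial and the final points of these arcs. By the formula for the harmonic measure of an arc, we can scale them so that $F=B/A$ satisfies $\arg F=\pi\omega$ in the disc. Thus $F$ maps the disc into the upper half-plane. On $\mathbb T$, the function $s=\overline AB=|A|^2F$ belongs to $\mathcal T_{d_1}$ and has sign $\chi$. Hence $g=qs$ with $0\le q\in\mathcal T_{d-d_1}$.

Put $r=1-1/n$. For $\zeta\in\mathbb T$ and $|a|\ge1$,
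$$|r\zeta-a|^2-r|\zeta-a|^2=(1-r)(|a|^2-r)\ge0 .$$
Since $r^{-n}\le4$, every $Q\in\mathcal P_{2n}$ without zeros in the open disc satisfies
$$|Q(\zeta)|\le4|Q(r\zeta)|.\tag{3.3}$$
Set $\eta=1/1600$ and $\beta=\min(\omega,1-\omega)$. Call $\zeta\in\mathbb T$ *good* if $\beta(r\zeta)\ge\eta$, and *bad* otherwise.

**Step 1: a majorant at the good points.** The function $F(e^{i\theta})$ increases between its poles. Therefore
$$M_0:=\frac{|A|^2}{n}\,\frac{dF(e^{i\theta})}{d\theta}=\frac{i\zeta\,\overline A}{nA}\,(AB'-A'B)$$
is nonnegative. It belongs to $\mathcal T_{d_1}$, because $\overline A/A$ is a constant multiple of $\zeta^{-d_1}$. Differentiating $\arg F=\pi\omega$ radially gives, away from the sign changes,
$$M_0(\zeta)=\frac{|s|}{n}\Bigl|\frac{F'}F\Bigr|=\frac{2\pi|s(\zeta)|}{n}\int_{\chi(\xi)\ne\chi(\zeta)}\frac{dm(\xi)}{|\xi-\zeta|^2}.$$
We have $\Pi_{r\zeta}(\xi)\le4/(n|\xi-\zeta|^2)$. At a good point the integral is therefore at least $\eta n/4$, and so $M_0\gtrsim|s|$ there.

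For any $\zeta$, let $a$ be the nearest sign change. The integral is $\lesssim1/|\zeta-a|$. Applying (3.3) to $AB/(z-a)$ and using $|r\zeta-a|\ge1/n$, we obtain
$$M_0(\zeta)\lesssim|(AB)(r\zeta)|.\tag{3.4}$$

**Step 2: covering the bad points.** For bad $\zeta$, let $y(\zeta)$ be the largest $y\in[1/n,1]$ with $\beta((1-y)\zeta)\le\eta$. Let $I(\zeta)$ be the closed arc with center $\zeta$ and measure $y(\zeta)$.

The Vitali selection gives finitely many disjoint arcs $I_\nu=I(\zeta_\nu)$, of measures $y_\nu$, such that every $I(\zeta)$ meets some $I_\nu$ with $y(\zeta)\le2y_\nu$. Put $z_\nu=(1-y_\nu)\zeta_\nu$. Every bad $\zeta$ then satisfies $|\zeta-z_\nu|\le11y_\nu$ for some $\nu$. We claim that
$$\sum_\nu y_\nu\le24k/n.\tag{3.5}$$

For the $n$-th roots of unity $\xi$, the polynomials $u_\xi(\zeta)=n^{-1/2}\sum_{j<n}(\bar\xi\zeta)^j$ form an orthonormal basis of $\mathcal P_{n-1}$. They satisfy $|u_\xi(\zeta)|^2\le4/(n|\zeta-\xi|^2)$. The arc $I_\nu$ contains $n_\nu$ roots, where $ny_\nu/2\le n_\nu\le2ny_\nu$. Moreover,
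$$\sum_{\xi\in I_\nu}|u_\xi(\zeta)|^2\le\frac{100\,ny_\nu^2}{|\zeta-z_\nu|^2}\le200\,n_\nu\Pi_{z_\nu}(\zeta).$$
For $|\zeta-z_\nu|\le10y_\nu$, the first inequality holds because the sum is at most $n$. For other $\zeta$, it follows from $|\zeta-\xi|\ge|\zeta-z_\nu|/2$.

Let $W$ be spanned by the $u_\xi$ with $\xi$ in the arcs for which $\omega(z_\nu)\le\eta$, and let $N_+=\dim W$. Take an orthonormal basis $f_1,\dots,f_N$ of $W\cap\mathcal K$, so that $N\ge N_+-k$. The last display gives
$$\int_{T_-}\sum_j|f_j|^2\,dm\le200\eta N_+=N_+/8 .$$
By (3.2), $N-N_+/4\le N/2+k$, and hence $N_+\le6k$. The same argument applies to the arcs with $1-\omega(z_\nu)\le\eta$. Thus $\sum n_\nu\le12k$, which proves (3.5).

**Step 3: majorants at the bad points.** Write $z=z_\nu$ and $y=y_\nu$. If $z\ne0$, the maximality of $y$ gives $\beta(z)=\eta$. Define
$$M_\nu(\zeta)=\frac{y^2}{|F(z)|}\left|\frac{B(\zeta)-F(z)A(\zeta)}{\zeta-z}\right|^2 .$$
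The quotient is a polynomial, so $M_\nu\in\mathcal T_{d_1}$. Since $F(\zeta)$ is real and $\arg F(z)\in[\pi\eta,\pi-\pi\eta]$,
$$|F(\zeta)-F(z)|^2\ge2(1-\cos\pi\eta)\,|F(\zeta)F(z)| .$$
Thus $M_\nu\gtrsim|s|$ wherever $|\zeta-z|\le11y$. If $z=0$, take instead $M_\nu=|B|^2/|F(0)|+|F(0)||A|^2\ge2|s|$. In both cases, (3.3) applied to $A^2$ and $B^2$ yields
$$M_\nu(\zeta)\le8|(AB)(r\zeta)|\,\frac{y^2}{|\zeta-z|^2}\left(\Bigl|\frac{F(r\zeta)}{F(z)}\Bigr|+\Bigl|\frac{F(z)}{F(r\zeta)}\Bigr|\right).\tag{3.6}$$

A holomorphic map $G$ of the disc into the upper half-plane has the Herglotz representation
$$G(\xi)=\operatorname{Re}G(0)+i\operatorname{Im}G(0)\int\frac{t+\xi}{t-\xi}\,d\rho(t),$$
where $\rho$ is a probability measure on $\mathbb T$. Hence $|G(\xi)/G(0)|\le4\int|t-\xi|^{-1}d\rho$. Moving $0$ to $z$ by a disc automorphism gives, with another probability measure $\rho$,
$$\Bigl|\frac{G(\xi)}{G(z)}\Bigr|\le4\int\frac{|t-z|\,|1-\bar z\xi|}{(1-|z|^2)\,|t-\xi|}\,d\rho(t).$$
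Take $\xi=r\zeta$. Because $|\zeta-z|\ge y\ge1/n$, we have
$$|1-\bar zr\zeta|\le2|\zeta-z|,\qquad |t-z|\le|t-r\zeta|+2|\zeta-z|,\qquad |\zeta_\nu-r\zeta|\le3|\zeta-z| .$$
Together with $1-|z|^2\ge y$, these give
$$\frac{y^2}{|\zeta-z|^2}\Bigl|\frac{G(r\zeta)}{G(z)}\Bigr|\le\frac{24y}{|\zeta_\nu-r\zeta|}+16y\int\frac{d\rho(t)}{|t-r\zeta|}.$$

Apply this to $G=F$ and $G=-1/F$ in (3.6), and sum over $\nu$ using (3.5). Since $|1-re^{i\theta}|\gtrsim1/n+|\theta|$, it follows from (3.1) and (3.4) that
$$M_0(\zeta)+\sum_\nu M_\nu(\zeta)\lesssim|(AB)(r\zeta)|\,\bigl(1+(\mu_1*\Omega)(\zeta)\bigr)\tag{3.7}$$
for some probability measure $\mu_1$.

**Step 4: inserting the weight.** For a large absolute constant $C$, the function $M=Cq(M_0+\sum M_\nu)$ belongs to $\mathcal T_d$ and majorizes $|g|$. By the Fejér–Riesz theorem, $wq=|Q|^2$ with $Q\in\mathcal P_{n-1}$ having no zeros in the open disc. The polynomial $U=Q^2AB$ satisfies $|U|=|g|w$ on $\mathbb T$. By (3.3) and (3.7),
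$$(Mw)(\zeta)\lesssim|U(r\zeta)|\,\bigl(1+(\mu_1*\Omega)(\zeta)\bigr).$$
Subharmonicity gives $|U(r\,\cdot)|\le\Pi_r*|U|$. Integrating proves the lemma with $\mu=\Pi_r*\mu_1$. $\square$

The next lemma shows that an extremal problem supplies hypothesis (3.2).

**Lemma 3.2.** Let $\ell$ be a real linear functional on $\mathcal T_d$ such that $|\ell(M)|\le\int Mw\,dm$ whenever $M\ge0$. Then there are a real function $\varphi$ and a probability measure $\mu$ such that
$$\ell(g)=\int\varphi gw\,dm\quad(g\in\mathcal T_d),\qquad|\varphi|\lesssim\lambda_k+\mu*\Omega .$$

*Proof.* Let $\mathcal S$ consist of the real functions $\varphi$ with $|\varphi|\le\lambda_k+\mu*\Omega$ for some probability measure $\mu$. This set is convex and symmetric. It is weak-star compact in $L^\infty$, because $\Omega$ is continuous. Its image $\mathcal S'$ in the dual of $\mathcal T_d$ is therefore a compact convex neighborhood of zero, with support function
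$$\mathcal N(g)=\max_\mu\int|g|\,w\,(\lambda_k+\mu*\Omega)\,dm .$$

Assume $\ell\ne0$, and let $\tau>0$ be the least number with $\ell\in\tau\mathcal S'$. It suffices to show $\tau\lesssim1$, so suppose $\tau>2$. Represent $\ell/\tau$ by $\varphi\in\mathcal S$, with associated measure $\mu$. A supporting hyperplane at $\ell/\tau$ gives a nonzero $g\in\mathcal T_d$ with $\int\varphi gw\,dm=\mathcal N(g)$. Equality forces
$$\varphi=\operatorname{sgn}(g)\,(\lambda_k+\mu*\Omega)\quad\text{almost everywhere.}$$

Let $f_1,\dots,f_N\in\mathcal K$ be orthonormal. Then $\sum|f_j|^2/w$ is a nonnegative element of $\mathcal T_d$, so $|\int\varphi\sum|f_j|^2dm|\le N/\tau$. Using $\sum|f_j|^2\le n$ and (3.1), we get
$$\lambda_k\Bigl|\int\operatorname{sgn}(g)\sum_j|f_j|^2\,dm\Bigr|\le\frac N2+k\lambda_k .$$
Thus (3.2) holds. Lemma 3.1 gives $M\ge|g|$ with $\int Mw\,dm\lesssim\mathcal N(g)$. Finally,
$$\tau\mathcal N(g)=\ell(g)=\tfrac12\ell(M+g)-\tfrac12\ell(M-g)\le\int Mw\,dm\lesssim\mathcal N(g).\qquad\square$$

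**Theorem 3.1 (Hankel correction).** Every $n\times n$ dual Hankel matrix $H$ with $\operatorname{rank}H_s=k$ has a Hankel correction $E$ such that
$$\|E-D\|_{(j)}\le Ck\,\lambda_{\min(j,k)}\|D\|_2\qquad(1\le j\le n).\tag{3.8}$$
This one correction satisfies, for every $\Phi$,
$$\|E\|_\Phi\le\|D\|_\Phi+C\gamma_\Phi(k)\|D\|_2\lesssim\gamma_\Phi(k)\|D\|_\Phi.\tag{3.9}$$
If $H$ is real, $E$ can be taken real.

*Proof.* By homogeneity, assume $\|D\|_2=1$; if $D=0$, take $E=0$. Write $\ker H_s=p\mathcal P_d$, and put $\ell(g)=H_i[p^2z^dg]$ for trigonometric polynomials $g$ of degree at most $d$.

A nonnegative $M\in\mathcal T_d$ equals $|a|^2$ for some $a\in\mathcal P_d$. On $\mathbb T$, the function $a^\#=z^d\bar a$ is a polynomial in $\mathcal P_d$ with the same modulus. Hence
$$|\ell(M)|=|(pa^\#)^\top D(pa)|\le\int Mw\,dm .$$
Apply Lemma 3.2 to the real and imaginary parts of $\ell$, and average the two measures. This gives a complex $\varphi$ that represents $\ell$ and satisfies $|\varphi|\lesssim\lambda_k+\mu*\Omega$. Set $\psi=\varphi\bar p/(p\zeta^d)$ and $E=X_\psi$. Then (2.3) holds, so $E$ is a Hankel correction.

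For $j\le k$, put $\Omega_j=(\Omega-k/j)_+$. This function vanishes for $n|\theta|\ge j-1$, so $n\int\Omega_j\,dm\le k\log j$. We can thus split $\psi=\psi'+\psi''$ with
$$\|\psi'\|_{L^\infty}\lesssim\lambda_k+k/j,\qquad n\|\psi''\|_{L^1}\lesssim k\log j .$$
By (2.1) and the inequality $j\lambda_k\le k\lambda_j$,
$$\|E\|_{(j)}\lesssim j\lambda_k+k+k\log j\lesssim k\lambda_j .$$

Since $D=\overline PEP$, we have $\|E-D\|_{(j)}\le2\|E\|_{(j)}$, which proves (3.8) for $j\le k$. The matrix
$$E-D=(I-\overline P)E+\overline PE(I-P)$$
has rank at most $2k$. Hence $\|E-D\|_{(j)}\le2\|E-D\|_{(k)}$ for $j>k$, which completes (3.8). Ky Fan's theorem gives (3.9). If $H$ is real, replace $E$ by its entrywise real part. $\square$

**Remark 3.1.** For a given norm, a smallest Hankel correction is found by a convex program: minimize $\|E\|_\Phi$ subject to the $2d+1$ linear equations (2.3). Theorem 3.1 bounds its optimal value.

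## 4 Lower Bounds for Hankel Corrections

In this section, we show that (3.9) has the right order for every norm. We then show that the loss remains nearly linear in $k$ when the rank is much smaller than the size.

**Theorem 4.1 (Sharpness).** For every $k\ge1$ and every $\Phi$, there is a real dual Hankel matrix of size $n=k+2$ with the following properties. Its standard part has rank $k$, the matrix $D$ has rank one and norm one, and every Hankel correction satisfies $\|E\|_\Phi\ge c\,\gamma_\Phi(k)$.

*Proof.* We first build a weight concentrated near $\pm1$. Let
$$J_N(\theta)=c_N\Bigl(\frac{\sin N\theta}{\sin\theta}\Bigr)^4,\qquad\int J_N\,dm=1,$$
so that $c_N\asymp N^{-3}$. This kernel is even and $\pi$-periodic, has degree $4(N-1)$, and satisfies
$$|\sin\theta|\,J_N(\theta)\lesssim\min\bigl\{N|\sin\theta|,\ (N|\sin\theta|)^{-3}\bigr\}.$$
Let $L$ be the largest power of two with $8(L-1)\le k$. Then $L>k/16$. For $1\le j\le k$, let $w_j$ be the sum of $J_{L/2^l}$ over the integers $l\ge0$ with $2^l\le\min(j,L)$. Summing the preceding estimates gives
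$$|\sin\theta|\,w_j\lesssim1,\qquad\int|\sin\theta|\,w_j\,dm\lesssim\frac jn,\qquad\int w_j\,dm\gtrsim\lambda_j.\tag{4.1}$$

Take a supporting functional of $\Phi$ at $(1,\frac12,\dots,\frac1k)$ and rearrange it. This gives $\alpha_1\ge\dots\ge\alpha_k\ge\alpha_{k+1}=0$ such that
$$\sum_j\frac{\alpha_j}j=\frac{\gamma_\Phi(k)}k,\qquad\sum_j\alpha_j\sigma_j(X)\le\|X\|_\Phi\quad\text{for all }X .$$
Put $w=\sum_j(\alpha_j-\alpha_{j+1})w_j$. By (4.1), $\int w\,dm\gtrsim\gamma_\Phi(k)/k$.

Since $w$ is even, $w=|p_0|^2$ for a real polynomial $p_0$ of degree $d_0\le k/2$. Set $p=z^{\lfloor(k-d_0)/2\rfloor}p_0$, and use Lemma 2.1 to choose a real $H_s$ with kernel $p\mathcal P_1$. The vectors $p$ and $zp$ are orthogonal, because $w$ is $\pi$-periodic. Choose a real Hankel matrix $H_i$ with
$$H_i[p^2]=\|p\|^2,\qquad H_i[zp^2]=H_i[z^2p^2]=0 .$$
Then $D$ has rank one and norm one. By (2.3), every Hankel correction satisfies $E[U]=\|p\|^2$, where $U=(1-z^2)p^2$.

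To bound $E[U]$, consider
$$f(t)=\frac1n\,v(t)^\top Ev(t)=\sum_j\Bigl(1-\frac{|j-n+1|}n\Bigr)E[z^j]\,t^j .$$
The exponents $j$ occurring in $U$ satisfy $|j-n+1|\le d_0+2\le5n/6$. On $[-\frac56,\frac56]$, we can write
$$\frac1{1-|x|}=\sum_lb_le^{6\pi ilx/5},\qquad\sum_l|b_l|\lesssim1,$$
because the periodic extension of this function is Lipschitz. With $\theta_l=6\pi l/(5n)$, Parseval's identity gives
$$E[U]=\sum_lb_le^{-i(n-1)\theta_l}\int U(\bar t)\,f(e^{i\theta_l}t)\,dm(t).\tag{4.2}$$

Suppose $0\le u\lesssim1$ and $\int u\,dm\lesssim j/n$. Then $\int u|f|\,dm=n^{-1}\operatorname{tr}(EX_\psi)$ for some $\psi$ with $|\psi|=u$. By (2.1), $\|X_\psi\|_2\lesssim1$ and $\|X_\psi\|_*\lesssim j$. Von Neumann's trace inequality gives $\int u|f|\,dm\lesssim\|E\|_{(j)}/n$.

Apply this to the rotations of $|\sin\theta|\,w_j$. Since $|U|=2|\sin\theta|\,w$, formula (4.2) yields
$$\frac{\gamma_\Phi(k)}k\lesssim\|p\|^2\lesssim\frac1n\sum_j(\alpha_j-\alpha_{j+1})\|E\|_{(j)}=\frac1n\sum_j\alpha_j\sigma_j(E)\le\frac{\|E\|_\Phi}n.\qquad\square$$

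In the next theorem, the noise is simply a linear trend.

**Theorem 4.2 (Long signals).** Let $n\ge2k$ and $H_i=(a+b-n+1)_{a,b=0}^{n-1}$. There is a real Hankel matrix $H_s$ of rank $k$ such that $D\ne0$ and every Hankel correction satisfies, for every $\Phi$,
$$\|E\|_\Phi\ge\frac{c\,k}{\log^3(k+1)}\,\|D\|_\Phi .$$

*Proof.* For bounded $k$, take $p=1$ and use $\|E\|_\Phi\ge\|D\|_\Phi>0$. Assume from now on that $k$ is large. We write $z=e^{i\theta}$ and $x=\tan(\theta/2)$, and index the $n$-th roots of unity by $\theta=2\pi b/n$, with integers $-n/2<b\le n/2$.

**Construction of the kernel.** Put $J=\lceil\log_2k\rceil$. For $1\le l\le J$, let
$$b_l=\lceil k/8\rceil+(l-1)\lfloor k/(16J)\rfloor\le k/4,\qquad y_l=\tan(\pi b_l/n).$$
Define
$$\rho(\theta)=1+k\prod_{l=1}^J\frac{x^2}{x^2-y_l^2},\qquad S(\theta)=\rho(\theta)\sin\frac{n\theta}2 .$$
For $|x|\le y_1/2$, we have $|\rho-1|\le k3^{-J}\le\frac12$. For $|x|>y_J$, we have $\rho\ge k$.

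Also $|S|\le k^{C_1}$ everywhere, for an absolute $C_1\ge1$. To see this, write $|\theta|=2\pi b/n$ with $b$ real. The $l$-th factor has modulus at most $1+Ck/|b-b_l|$. For the nearest $b_l$, the product of this bound with $|\sin\pi b|$ is $\lesssim k$. The other factors, in order of distance, are at most $CJ/j$ for $j=1,\dots,J-1$. Their product is at most $(eC)^J$.

Put
$$N=\lceil2C_1\log_3k\rceil,\qquad R=\lfloor k/(32N)\rfloor,\qquad k'=2\lfloor k/2\rfloor .$$
Call the roots with $b=jR$, $|j|\le N$, *inner*, and those with $|b|>k'/2+N$ *outer*. Together they form a set $\Lambda$ of $n-k'$ roots, closed under conjugation. The inner points $x_j=\tan(\pi jR/n)$ satisfy $|x_j|\le y_1/4$, by convexity of the tangent.

We have
$$\frac{x^2}{x^2-y_l^2}=\frac{(z-1)^2}{(z-1)^2+y_l^2(z+1)^2}.$$
Hence $S_0(z)=(z^n-1)\rho$ is a real polynomial of degree $n$, and it vanishes on $\Lambda$. Let $p_1=S_0/\prod_{\xi\in\Lambda}(z-\xi)$ and $p=(z+1)^{k-k'}p_1$. Choose a real $H_s$ with kernel $\mathcal K=p\mathcal P_d$.

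**The matrix $D$ is small.** Write $\tilde f(\theta)=e^{-i(n-1)\theta/2}f(e^{i\theta})$, so that $H_i[fg]=-i(\tilde f\tilde g)'(0)$. For $f\in\mathcal K$, Lagrange interpolation of $f/p_1$ on $\Lambda$ gives
$$\tilde f(\theta)=\sum_{e^{it}\in\Lambda}\frac{\tilde f(t)\,S(\theta)}{2S'(t)\sin((\theta-t)/2)}.$$
The term with $t=0$ is even in $\theta$, so its derivative at zero vanishes. Moreover, $|S'(t)|=\frac n2|\rho(t)|$ on $\Lambda$, $\rho(0)=1$, and $\sum_\Lambda|f|^2\le n\|f\|^2$. By the Cauchy–Schwarz inequality,
$$|\tilde f'(0)|^2\le n\|f\|^2\sum_{e^{it}\in\Lambda\setminus\{1\}}\frac1{\rho(t)^2\sin^2(t/2)}\lesssim n\|f\|^2\Bigl(\frac{n^2}{R^2}+\frac{n^2}{k^2}\Bigr).$$
Since $|\tilde f(0)|\le\sqrt n\,\|f\|$ and $\operatorname{rank}D\le2$, we obtain
$$\|D\|_\Phi\le2\|D\|_2\lesssim n^2/R.\tag{4.3}$$

**Every Hankel correction is large.** Put $V(x)=\prod_{j=1}^N(1-x^2/x_j^2)$ and
$$U(e^{i\theta})=e^{i(n-1)\theta}\,S(\theta)^2\,\frac{1+x^2}{xV(x)} .$$
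Up to a constant factor,
$$U=\frac{S_0^2\,(z+1)^{2N-1}}{\prod_{\xi\text{ inner}}(z-\xi)} .$$
Thus $U\in p^2\mathcal P_{2d}$. Expansion at $\theta=0$ gives $|H_i[U]|=n^2/2$, and in particular $D\ne0$. A change of variable gives
$$\|U\|_{L^1}=\frac1\pi\int_{\mathbb R}\frac{S^2\,dx}{|xV(x)|}.$$

For $|x|\ge y_1/2$, we have $|V(x)|\ge3^Nx^2/y_1^2$. This region contributes $\lesssim k^{2C_1}3^{-N}\le1$.

For $|x|\le y_1/2$, use the partial fractions $1/(xV)=\sum_{|j|\le N}a_j/(x-x_j)$. Here $a_0=1$ and $a_{-j}=a_j$. Since $\tan t/t$ increases, for $j\ge1$ we have
$$|a_j|=\frac12\prod_{\substack{1\le l\le N\\ l\ne j}}\Bigl|1-\frac{x_j^2}{x_l^2}\Bigr|^{-1}\le\frac12\prod_{\substack{1\le l\le N\\ l\ne j}}\Bigl|1-\frac{j^2}{l^2}\Bigr|^{-1}=\frac{(N!)^2}{(N-j)!\,(N+j)!}\le1 .$$
This region has length $\lesssim k/n$, and on it $S^2\lesssim\min(1,n|x-x_j|)$ for each $j$. Each fraction therefore contributes $\lesssim\log k$.

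Hence $\|U\|_{L^1}\lesssim N\log k$. By (2.2) and (2.3),
$$\|E\|_\Phi\ge\|E\|_2\gtrsim\frac{n^2}{N\log k}.$$
Comparison with (4.3) gives a ratio $\gtrsim R/(N\log k)\gtrsim k/\log^3k$. $\square$

## 5 Applications

In this section, we pass from infinitesimal to finite noise. For an ordinary Hankel matrix $H\in\mathbb C^{n\times n}$, put
$$\delta_\Phi(H)=\min_{\operatorname{rank}X\le k}\|H-X\|_\Phi,\qquad\Delta_\Phi(H)=\min_{\substack{\operatorname{rank}R\le k\\R\text{ Hankel}}}\|H-R\|_\Phi .$$
By Mirsky's theorem [6], $\delta_\Phi(H)=\Phi(\sigma_{k+1}(H),\dots,\sigma_n(H))$. We need the following description of tangent directions, which is well known at generic points [2].

**Lemma 5.1.** Let $R$ be a Hankel matrix of rank $k$ with kernel $p\mathcal P_d$. Let $G$ be a Hankel matrix that vanishes, as a functional, on $p^2\mathcal P_{2d}$. For small $t$, there are Hankel matrices $R_t=R+tG+O(t^2)$ of rank at most $k$.

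*Proof.* The functional $R$ vanishes on $p\mathcal P_{k+2d}$. Let $\mathcal A$ be the $k$-dimensional space of functionals on $\mathcal P_{k+2d}$ that vanish on $p\mathcal P_{2d}$. The map $q\mapsto R[q\,\cdot]$ sends $\mathcal P_k$ into $\mathcal A$. If $q$ is in its kernel, then $q\mathcal P_d\subset p\mathcal P_d$, so $q$ is a scalar multiple of $p$. The map is therefore onto.

Choose $q$ with $R[q\,\cdot]=-G[p\,\cdot]$. Then $(R+tG)[(p+tq)u]=O(t^2)$ for $u\in\mathcal P_{k+2d}$. These linear conditions have full rank at $t=0$, so a Hankel perturbation of size $O(t^2)$ makes them vanish exactly. The kernel of the resulting matrix contains $(p+tq)\mathcal P_d$. $\square$

**Theorem 5.1 (Finite AAK theorem near rank $k$).** There are absolute constants $c_0,c,C>0$ such that the following hold for every $k$ and $\Phi$.

1. If $H$ is a square Hankel matrix with $\Delta_\Phi(H)\le c_0\,\sigma_k(H)/\gamma_\Phi(k)$, then
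$$\Delta_\Phi(H)\le C\gamma_\Phi(k)\,\delta_\Phi(H).$$
2. Some real Hankel matrix of size $k+2$ satisfies this hypothesis and has $\Delta_\Phi\ge c\,\gamma_\Phi(k)\,\delta_\Phi>0$.
3. For every $n\ge2k$, some real Hankel matrix of size $n$ satisfies the hypothesis and has $\Delta_\Phi\ge c\,k\,\delta_\Phi/\log^3(k+1)>0$.

*Proof.* For (1), we may assume $\sigma_k(H)>0$. Let $R$ attain $\Delta_\Phi(H)$, and put $E=H-R$ and $\sigma=\sigma_k(R)$. For small $c_0$, we have $\sigma\ge\sigma_k(H)/2$ and $\|E\|_2\le\sigma/4$.

Let $D$ be the obstruction of the dual matrix $R+\epsilon E$, and let $E'$ be its Hankel correction from Theorem 3.1. Apply Lemma 5.1 to $G=E-E'$. For small $t>0$, minimality gives
$$\|E\|_\Phi\le\|H-R_t\|_\Phi\le(1-t)\|E\|_\Phi+t\|E'\|_\Phi+O(t^2).$$
Hence
$$\|E\|_\Phi\le\|E'\|_\Phi\lesssim\gamma_\Phi(k)\|D\|_\Phi.\tag{5.1}$$

In singular bases of $R$, write
$$H=\begin{bmatrix}X&E_{12}\\E_{21}&D_0\end{bmatrix},\qquad Z=D_0-E_{21}X^{-1}E_{12},$$
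where $X$ is $k\times k$ and $\|D_0\|_\Phi=\|D\|_\Phi$. We have $\sigma_k(X)\ge3\sigma/4$ and $\|Z\|_2\le\sigma/3$. Block elimination transforms $H$ into $\operatorname{diag}(X,Z)$ by two factors of norm at most $4/3$. Therefore $\sigma_j(Z)\le2\sigma_{k+j}(H)$ for all $j$, and
$$\|D\|_\Phi\le2\delta_\Phi(H)+2\|E\|_\Phi^2/\sigma .$$
Insert this in (5.1). Since $\gamma_\Phi(k)\|E\|_\Phi/\sigma\le2c_0$, the quadratic term is absorbed when $c_0$ is small. This proves (1).

For (2) and (3), take the dual matrices of Theorems 4.1 and 4.2, and put $H_t=H_s+tH_i$ with $t\downarrow0$. We have $\Delta_\Phi(H_t)\le t\|H_i\|_\Phi$, so the hypothesis of (1) holds for small $t$. Substituting $t$ for $\epsilon$ in the factors of $H_s+\epsilon(H_i-D)$ gives
$$\delta_\Phi(H_t)\le t\|D\|_\Phi+O(t^2).$$

Let $H_t-tE_t$ be a best Hankel approximant of rank at most $k$. The matrices $E_t$ are bounded. The Schur complement of the approximant, in singular bases of $H_s$, must vanish. This gives $\overline P(H_i-E_t)P=O(t)$. Every limit point of $E_t$ is thus a Hankel correction, and the two lower bounds follow. Finally, $\Delta_\Phi(H_t)>0$ implies $\delta_\Phi(H_t)>0$. $\square$

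**Example 5.1.** For the Schatten $q$-norm, $\gamma_\Phi(k)=k\,(\sum_{j\le k}j^{-q})^{1/q}$. The worst loss therefore has order $k$ for each fixed $q>1$, and order $k\log(k+1)$ for $q=1$.

In the spectral norm, consider a Hankel signal of rank $k$ with Hankel noise of norm at most $c/k$ times the $k$-th singular value of the signal. The noisy matrix $H$ lies within $Ck\,\sigma_{k+1}(H)$ of a Hankel matrix of rank at most $k$, and the factor $k$ is optimal. In particular, no version of the AAK theorem for finite Hankel matrices keeps the rank $k$ and loses only a constant factor.

**Example 5.2.** Let $H_s$ be the $5\times5$ matrix of [18, Example 5.2], whose $(a,b)$ entry is $1$ if $a+b$ is even and $0$ otherwise. Here $k=2$ and $p=1-z^2$. The noise $H_i=H_s$ used there gives $D=0$, so no correction is needed.

If only the first sample is perturbed, then $H_i=\operatorname{diag}(1,0,0,0,0)$ and
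$$D=xx^\top,\qquad x=\tfrac13(2,0,-1,0,-1)^\top .$$
This correction has norm $2/3$. It is not Hankel, since $D_{02}=-2/9$ and $D_{11}=0$. The Hankel correction $H_i$ has norm $1$.

## 6 Conclusion

For square dual Hankel matrices, preserving the structure in a rank-$k$ decomposition costs a factor of order $\gamma_\Phi(k)$ in the worst case over all sizes. One correction achieves this bound for all unitarily invariant norms. The same factor is sharp for ordinary Hankel matrices under the closeness hypothesis of Theorem 5.1. We have not proved that this hypothesis can be removed, and we do not claim that the power of the logarithm in Theorem 4.2 is optimal.
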